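# Optimal finite lists of $k$-sparse split sets for bounded integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Morán and Xu measure a finite list of $k$-sparse split sets by its covering number, the worst-case number of members needed to cover an arbitrary $k$-sparse split set inside the unit cube. We ask for the best possible covering number when the integer variables take values in $\{0,\dots,R\}$. For every $k$ and every $R\ge 4$ the answer is exactly $2k-1$, and for $R=3$ it is $2k-2$ or $2k-1$. The list with coefficients in $\{-1,0,1\}$ has covering number between $(k-1)R/3$ and $kR$, so it is not optimal when $k\ge2$ and $R\ge 10$. For fixed $k$, coefficients of order $R^{k-1}$ are necessary and sufficient for optimality. The lower bounds rest on a plank lemma for slabs with integer normals whose supports satisfy a Hall-type condition.

## 1 Introduction

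The branch-and-bound method of Land and Doig [9] solves a mixed integer linear program (MILP) by repeatedly removing a set that contains no integer point and recursing on the remaining pieces. For $\pi\in\mathbb Z^n\setminus\{0\}$ and $\eta\in\mathbb Z$, branching on $(\pi^\top x\le\eta)\vee(\pi^\top x\ge\eta+1)$ removes the *split set*
$$S(\pi,\eta):=\{x\in\mathbb R^n\mid \eta<\pi^\top x<\eta+1\}.$$
We call $\pi$ its *normal* and the entries of $\pi$ its *coefficients*. The split set is *$k$-sparse* if $\pi$ has at most $k$ non-zero entries.

Solvers mostly branch on single variables. A common way to go further is to fix a list of denser disjunctions in advance, usually those with coefficients in $\{-1,0,1\}$. This has been tested for binary variables [13] and for general integer variables [11].

Dey, Morán and Xu [7] studied such lists in the binary case. They asked how many members of a finite list are needed to cover an arbitrary $k$-sparse split set inside $[0,1]^n$. They showed that one member suffices for $k=2$, that this fails for $k\ge3$, and that every finite list needs at least $\lfloor k/2\rfloor$ members in the worst case. Variable branching needs $k$. They left open whether the $\{-1,0,1\}$-list is optimal.

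Covers by split sets also appear in the study of multi-branch split cuts [6] and of branch-and-cut certificates [4]. The closest work beyond the unit cube is that of Dadush and Tiwari [5]. Using the Diophantine approximation scheme of Frank and Tardos [8], they recompile any branching proof for a bounded convex set into one with bounded coefficients, at the cost of a factor $O(n)$ in size. They also give a planar example in which a split set cannot be replaced by a single one with small coefficients.

This paper asks what the best finite list is when the variables range over $\{0,\dots,R\}$. For $R\ge4$ we determine the optimal covering number exactly. We also show that, as $R$ grows, lists with small coefficients fall far short of it.

## 2 Main results

Throughout, $R\ge1$ and $1\le k\le n$ are integers, and $[m]:=\{1,\dots,m\}$. A family of split sets *dominates* a set $S$ if its union contains $S\cap[0,R]^n$. For $R=1$ the following definition is that of [7].

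**Definition 1.** Let $\mathcal F$ be a finite list of $k$-sparse split sets. Write $\mathcal F(S)$ for the size of a smallest subfamily of $\mathcal F$ that dominates $S$, with $\mathcal F(S)=\infty$ if there is none. The *covering number* of $\mathcal F$ is
$$C_R(\mathcal F):=\sup\{\mathcal F(S)\mid S\text{ is a $k$-sparse split set}\}.$$
A list is *optimal* if it minimizes $C_R$ among all finite lists of $k$-sparse split sets.

Let $\mathcal F_{k,M}$ be the finite list of all $k$-sparse split sets that meet $[0,R]^n$ and have coefficients of absolute value at most $M$. We write $\mathcal F_k:=\mathcal F_{k,1}$ for the $\{-1,0,1\}$-list. The sets $\{j<x_l<j+1\}$, for $l\in\operatorname{supp}\pi$ and $0\le j<R$, together dominate $S(\pi,\eta)$. Hence $C_R(\mathcal F_k)\le kR$.

### 2.1 An upper bound that does not depend on the range

Larger coefficients remove the dependence on $R$.

**Proposition 1.** *If $M\ge(k+1)(2kR)^{k-1}$, then $C_R(\mathcal F_{k,M})\le 2k-1$.*

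The proof, in Section 4, adapts the approximation scheme of [8] as it is used in [5].

### 2.2 A matching lower bound for every finite list

Our main result is that Proposition 1 cannot be improved once each variable has five values.

**Theorem 2.** *Let $\mathcal F$ be any finite list of $k$-sparse split sets. If $R\ge4$, then $C_R(\mathcal F)\ge 2k-1$. If $R=3$, then $C_R(\mathcal F)\ge 2k-2$. In particular, for $R\ge4$ the optimal covering number is exactly $2k-1$.*

The lower bound of [7] moves along a direction orthogonal to all normals of a proposed cover. Such a direction need not exist once the cover has $k$ members, so that argument cannot reach $2k-1$. We use a plank lemma instead (Lemma 1). It says that unit slabs with integer normals cannot cover a box unless some set of coordinates supports more slabs than the sum of its side lengths. Theorem 2 is proved in Section 5.

### 2.3 Covering number of lists with small coefficients

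The coefficients in Proposition 1 are large. The next result shows that they have to be.

**Theorem 3.** *Let $R\ge2$, and let $\gamma\ge2$ and $1\le\ell\le k-1$ be integers. If $M<\gamma^\ell$, then*
$$C_R(\mathcal F_{k,M})\ \ge\ \frac{R}{\gamma+1}\left\lfloor\frac{k-1}{\ell}\right\rfloor .$$

Taking $\gamma=2$ and $\ell=1$ gives
$$\frac{(k-1)R}{3}\le C_R(\mathcal F_k)\le kR .$$
So for $k\ge2$ the $\{-1,0,1\}$-list improves on variable branching by at most a constant factor. By Proposition 1, it is not optimal for $R\ge10$ and $k\ge2$, nor for $R\ge7$ and $k\ge5$.

For $R\ge6k$ we may instead take $\gamma=\lfloor R/(2k)\rfloor-1$ and $\ell=k-1$, which gives the bound $2k$. Therefore every optimal list contains a coefficient of absolute value at least $(\lfloor R/(2k)\rfloor-1)^{k-1}$. For fixed $k$ this matches the order $R^{k-1}$ in Proposition 1. Theorem 3 is proved in Section 6.

### 2.4 Dominating all split sets with a given normal

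Algorithms such as Lenstra's [10] branch on all values of $\pi^\top x$ at once, which removes every split set with normal $\pi$. For this operation no family of split sets is smaller than the one given by variable branching. The result includes the binary case.

**Proposition 4.** *Let $R\ge1$ and let $\pi\in\mathbb Z^n$ have exactly $k$ non-zero entries. The smallest number of split sets, of any sparsity and with any coefficients, that dominate $\{x\mid\pi^\top x\notin\mathbb Z\}$ is exactly $kR$.*

The proof is in Section 7.

## 3 Conclusions

For binary variables, the bounds of [7] show that no finite list improves on the covering number of variable branching by much more than a factor of two. For general integer variables with $R\ge4$, the best list improves on it by a factor of about $R/2$. Coefficients in $\{-1,0,1\}$ give only a constant factor, so the size of the coefficients matters as much as their number.

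Three cases remain open. For $R=3$ our bounds differ by one. For $R=2$ our proof of Theorem 2 does not apply, because covering the whole range of a variable then costs only two split sets. For $R=1$ we do not settle the question of [7] on the optimality of $\mathcal F_k$.

## 4 Proof of Proposition 1

Let $S=S(\pi,\eta)$ be $k$-sparse. We use only split sets supported on $k$ coordinates that contain $\operatorname{supp}\pi$, so we may assume $n=k$. Put $\Lambda:=(2kR)^{k-1}$.

Dirichlet's theorem states that for $\alpha\in\mathbb R^d$ and a positive integer $L$, there is an integer $1\le q\le L^d$ such that $q\alpha$ has $\ell_\infty$-distance less than $1/L$ from $\mathbb Z^d$. Given $w\in\mathbb R^k\setminus\{0\}$, apply it to $w/\|w\|_\infty$ with one coordinate of absolute value $1$ left out. We obtain $1\le q\le\Lambda$ and $a\in\mathbb Z^k$ with
$$\Big\|a-q\frac{w}{\|w\|_\infty}\Big\|_\infty<\frac1{2kR}.\tag{1}$$
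Then $\|a\|_\infty=q$ and $\operatorname{supp}a\subseteq\operatorname{supp}w$. Moreover, $w-(\|w\|_\infty/q)a$ has strictly smaller support than $w$.

**Reducing the dimension.** Starting from $w^0=\pi$, we construct vectors $w^r$, integer vectors $a^1,\dots,a^r$ and integers $\beta_1,\dots,\beta_r$ with $\pi-w^r\in\operatorname{span}(a^1,\dots,a^r)$. Write
$$H_r:=\{x\mid (a^j)^\top x=\beta_j\text{ for }j\in[r]\},\qquad K_r:=S\cap[0,R]^k\cap H_r .$$
We stop if $r=k-1$ or $\|w^r\|_\infty\le2\Lambda$. Otherwise, let $q$ and $a^{r+1}$ be given by (1) for $w^r$, and put $w^{r+1}:=w^r-(\|w^r\|_\infty/q)a^{r+1}$.

For $x,x'\in K_r$ we have $|(w^r)^\top(x-x')|=|\pi^\top(x-x')|<1$. Therefore
$$|(a^{r+1})^\top(x-x')|\le\frac{q}{\|w^r\|_\infty}+\frac{kR}{2kR}<1 .$$
Since $K_r$ is convex, there is an integer $\beta_{r+1}$ with $|(a^{r+1})^\top x-\beta_{r+1}|<1$ on $K_r$. Hence
$$K_r\subseteq S(a^{r+1},\beta_{r+1}-1)\cup S(a^{r+1},\beta_{r+1})\cup K_{r+1}.$$
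When the process stops, we have used $2r\le2k-2$ split sets with coefficients bounded by $\Lambda$. It remains to cover $K_r$, which we may assume is non-empty, by one more.

**The last split set.** Let $V:=\operatorname{span}(a^1,\dots,a^r)$. It suffices to find a split set containing $K_r$ whose normal $u$ has $\ell_\infty$-distance at most $2\Lambda$ from $V$. Indeed, write $u=w+\sum_j\lambda_ja^j$ with $\|w\|_\infty\le2\Lambda$, and put $u':=u-\sum_j\lfloor\lambda_j\rfloor a^j$. Then $\|u'\|_\infty\le(k+1)\Lambda$, and $(u-u')^\top x$ is an integer constant on $H_r$. So a split set with normal $u'$ also contains $K_r$.

If $\|w^r\|_\infty\le2\Lambda$, we take $S$ itself. Otherwise $r=k-1$, and $w^r$ is a non-zero multiple of a unit vector $e_l$. Each $a^j$ is non-zero in a coordinate where $a^{j+1},\dots,a^r,w^r$ all vanish. Thus $\dim V=k-1$ and $e_l\notin V$. Every $u\in V$ is constant on $H_r$, and there are two cases.

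- Some $u\in\mathbb Z^k\cap V$ has a non-integer value on $H_r$. Then a split set with normal $u$ contains $H_r$.
- Every $u\in\mathbb Z^k\cap V$ has an integer value on $H_r$. Let $g\in\mathbb Z^k$ generate $\mathbb Z^k/(\mathbb Z^k\cap V)\cong\mathbb Z$. If $g^\top x$ is an integer at a point $x\in H_r$, then so is $\pi^\top x$. Hence $g^\top x$ is never an integer on the convex set $K_r$, and a split set with normal $g$ contains $K_r$. Finally, $e_l-sg\in V$ for some non-zero integer $s$, so $g$ has distance at most $1$ from $V$. ∎

## 5 Proof of Theorem 2

### 5.1 A plank lemma

**Lemma 1.** *Let $Q\subseteq\mathbb R^d$ be a closed axis-parallel box with side lengths $r_1,\dots,r_d>0$. Let $b^1,\dots,b^p\in\mathbb Z^d\setminus\{0\}$ and $c_1,\dots,c_p\in\mathbb R$. Suppose that*
$$|\{j\mid\operatorname{supp}b^j\subseteq N\}|\ \le\ \sum_{l\in N}r_l\qquad\text{for all non-empty }N\subseteq[d].\tag{2}$$
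*Then there is $x\in Q$ with $|(b^j)^\top x-c_j|\ge\frac12$ for all $j$. If all inequalities in (2) are strict, there is $x\in\operatorname{int}Q$ with $|(b^j)^\top x-c_j|>\frac12$ for all $j$.*

The proof combines a variational form of matrix scaling [12] with the choice of signs introduced by Bang [3]. Rescaling before applying Bang's argument goes back to Ball [2]. Bakaev and Polyanskii [1] also adjust Bang's points so that they fit into a cube. Integrality is what links the scaling to condition (2).

*Proof.* Translate $Q$ so that it is centered at the origin, and fix $\varepsilon>0$. For $u\in\mathbb R^d_+$ let
$$\Phi(u):=\sum_l(r_l+\varepsilon)u_l+\sum_j\log\Big(\sum_l(b^j_l)^2e^{-u_l}\Big).$$
Put $N_t:=\{l\mid u_l>t\}$. Since $b^j$ is integral, the $j$-th logarithm is at least
$$-\min_{l\in\operatorname{supp}b^j}u_l=-\int_0^\infty\mathbf 1[\operatorname{supp}b^j\subseteq N_t]\,dt .$$
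By (2), it follows that $\Phi(u)\ge\int_0^\infty\varepsilon|N_t|\,dt=\varepsilon\sum_lu_l$. So $\Phi$ attains its minimum on $\mathbb R^d_+$, and at a minimizer $u$ all partial derivatives are non-negative. With $w_l:=e^{-u_l}$ and $q_j:=\sum_lw_l(b_l^j)^2$, this says
$$\sum_j\frac{w_l(b^j_l)^2}{q_j}\le r_l+\varepsilon\qquad\text{for all }l.\tag{3}$$

Let $W:=\operatorname{diag}(w)$. For $\sigma\in\{-1,1\}^p$ put $g_\sigma:=\sum_j\sigma_jb^j/(2q_j)$. Choose $\sigma$ to maximize
$$\tfrac12\,g_\sigma^\top Wg_\sigma-\sum_j\frac{\sigma_jc_j}{2q_j},$$
and let $x:=Wg_\sigma$. Reversing $\sigma_j$ changes this objective by
$$\frac1{q_j}\Big(\frac12-\sigma_j\big((b^j)^\top x-c_j\big)\Big),$$
which cannot be positive. Hence $|(b^j)^\top x-c_j|\ge\frac12$ for all $j$.

Integers satisfy $|b_l^j|\le(b_l^j)^2$, so (3) gives
$$|x_l|\le\sum_j\frac{w_l|b^j_l|}{2q_j}\le\frac{r_l+\varepsilon}2 .$$
A limit point of these vectors as $\varepsilon\to0$ proves the first claim.

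If (2) is strict, choose $\lambda>1$ so that (2) still holds for the box $\lambda^{-2}Q$. Apply the first claim to this box and the numbers $c_j/\lambda$, and multiply the resulting point by $\lambda$. ∎

### 5.2 The hard split sets

The case $k=1$ is trivial, so let $m:=k-1\ge1$. Enlarging the box cannot decrease the covering number, so we may assume $R\in\{3,4\}$. Put $\kappa:=R-3\in\{0,1\}$. We must show that $C_R(\mathcal F)\ge2m+\kappa$.

Set all but the first $k$ variables to zero. Every split set then becomes a split set in $\mathbb R^k$ or the empty set, so we may assume $n=k$. Write points as $(x,z)\in\mathbb R^m\times\mathbb R$. For a positive integer $\theta$ define
$$f_\theta(x,z):=z+\sum_{i=1}^m(-1)^{m-i}\theta^{\,m+1-i}(x_i-z),\qquad S^\theta:=\{(x,z)\mid1<f_\theta(x,z)<2\}.$$
The use of powers of a large parameter, and the following pigeonhole step, come from [7]. If $C_R(\mathcal F)$ is finite, then a single subfamily $\mathcal A\subseteq\mathcal F$ with $|\mathcal A|\le C_R(\mathcal F)$ dominates $S^\theta$ for all $\theta$ in an infinite set $\Theta$. We will prove that $|\mathcal A|\ge2m+\kappa$.

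We work on the two facets $z=0$ and $z=R$, parameterized by $y\in[0,R]^m$ through
$$\varphi_0(y):=(y,0),\qquad\varphi_1(y):=(R\mathbf 1-y,R).$$
With $g_\theta(y):=\sum_i(-1)^{m-i}\theta^{m+1-i}y_i$, we have $f_\theta\circ\varphi_0=g_\theta$ and $f_\theta\circ\varphi_1=R-g_\theta$.

Consider a member $A=\{\beta<b^\top x+cz<\beta+1\}$ of $\mathcal A$, and let $s:=b^\top\mathbf 1+c$. For $h\in\{0,1\}$,
$$\varphi_h(y)\in A\iff\beta^h<b^\top y<\beta^h+1,\qquad\text{where }\beta^0:=\beta,\quad\beta^1:=Rs-\beta-1 .$$
In this situation we say that $A$ *$h$-covers* $y$. The two offsets satisfy
$$\beta^0+\beta^1\equiv-1\pmod R.\tag{4}$$

The point $(\frac32,\dots,\frac32)$ lies in every $S^\theta$, and hence in some member $A^*\in\mathcal A$. For this member $s$ is odd, $2\beta^0+1=3s$, and $2\beta^1+1=(2R-3)s$. Therefore
$$\beta^0,\beta^1\notin\{-1,0\}\quad\text{for }A^*.\tag{5}$$

Call $y\in[0,R]^m$ *$h$-free* if no member of $\mathcal A$ $h$-covers it.

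**Lemma 2.** *Let $h\in\{0,1\}$, $i\in[m]$ and $\delta>0$. It is impossible that for all sufficiently small $\varepsilon>0$ there is an $h$-free point $y$ with*
$$y_1=\dots=y_{i-1}=0,\qquad y_i=\varepsilon,\qquad\text{and}\quad y_{i+1}\ge\delta\ \text{ if }i<m.\tag{6}$$

*Proof.* Suppose such points exist. The $h$-free points form a finite union of polytopes, one for each choice of a side of every member of $\mathcal A$. One of these polytopes contains points satisfying (6) for a sequence $\varepsilon\to0$. Let $y$ be one of them and let $y^*$ be a limit point of the sequence. The whole segment $[y,y^*]$ is $h$-free, and $y^*_1=\dots=y^*_i=0$.

If $i<m$, then $y^*_{i+1}\ge\delta$. So $g_\theta(y)$ and $g_\theta(y^*)$ tend to infinity with opposite signs as $\theta\to\infty$. If $i=m$, then $g_\theta(y^*)=0$ and $g_\theta(y)\to+\infty$.

In both cases, for large $\theta\in\Theta$, the function $g_\theta$ takes both values $\frac32$ and $R-\frac32$ on the segment. Thus $\varphi_h$ maps an $h$-free point into $S^\theta$, which contradicts dominance. ∎

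### 5.3 Counting the split sets

Let $\mathcal A':=\mathcal A$ if $\kappa=0$, and $\mathcal A':=\mathcal A\setminus\{A^*\}$ if $\kappa=1$. Suppose for a contradiction that $|\mathcal A'|<2m$. We will construct points that Lemma 2 forbids.

For $Y\subseteq[m]$, let $\nu(Y)$ be the number of members of $\mathcal A'$ with $\operatorname{supp}b\subseteq Y$. Choose an inclusion-maximal $Y$ with $\nu(Y)\ge2|Y|$; the empty set satisfies this inequality. Then $X:=[m]\setminus Y$ is non-empty. Call $X\cap\operatorname{supp}b$ the *trace* of a member of $\mathcal A$.

By maximality, $\nu(Y\cup N)-\nu(Y)\le2|N|-1$ for every non-empty $N\subseteq X$. Adding $A^*$ back if it was removed, we get
$$\text{at most }2|N|-1+\kappa\text{ members of }\mathcal A\text{ have a non-empty trace contained in }N.\tag{7}$$

We will always give the coordinates in $Y$ integer values. For a member with empty trace, $b^\top y$ is then an integer, so that member does not cover $y$.

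Let $i:=\min X$, and call a member *pure* if its trace is $\{i\}$. At most one member of $\mathcal A'$ is pure. So there are at most two pure members, and at most one other than $A^*$. We claim that there is $h\in\{0,1\}$ such that
$$\text{for small }\varepsilon>0,\text{ no pure member }h\text{-covers }\varepsilon e_i.\tag{8}$$
For small $\varepsilon$, a pure member $h$-covers $\varepsilon e_i$ exactly when $b_i>0$ and $\beta^h=0$, or $b_i<0$ and $\beta^h=-1$. By (5), this never happens for $A^*$. For another member it cannot happen for both values of $h$, since then $\beta^0+\beta^1\in\{0,-2\}$, contrary to (4). This proves the claim.

If $i+1\in X$, let $\mathcal D$ be the set of members with trace $\{i+1\}$ or $\{i,i+1\}$. By (7),
$$|\mathcal D|+(\text{number of pure members})\le3+\kappa=R.\tag{9}$$
There are three cases.

**Case 1: $i=m$ or $i+1\in Y$.** Take $h$ as in (8) and set $y_i=\varepsilon$. Set $y_l=0$ for $l\in Y\setminus\{i+1\}$.

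If $i<m$, we also choose $y_{i+1}=t\in\{1,2,3\}$ so that no pure member $h$-covers $y$ for small $\varepsilon$. A pure member with $b_{i+1}=0$ excludes no value of $t$, by (8). A pure member with $b_{i+1}\ne0$ excludes $t$ only if $tb_{i+1}=\beta^h$ (when $b_i>0$) or $tb_{i+1}=\beta^h+1$ (when $b_i<0$), so it excludes at most one value. There are at most two pure members, so a suitable $t$ exists.

The members whose trace meets $X\setminus\{i\}$ now define unit slabs with non-zero integer normals in the coordinates $X\setminus\{i\}$. For non-empty $N\subseteq X\setminus\{i\}$, apply (7) to $N\cup\{i\}$. The number of these slabs supported in $N$ is at most
$$2|N|+1+\kappa\le R|N|.\tag{10}$$
Lemma 1, with all sides equal to $[0,R]$, gives values of the remaining coordinates that avoid all these slabs. (If no coordinates remain, there is nothing to choose.) The resulting point is $h$-free and satisfies (6) with $\delta=1$.

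**Case 2: $i+1\in X$ and $|\mathcal D|\le R-1$.** Take $h$ as in (8), and set $y_i=\varepsilon$ and $y_l=0$ for $l\in Y$. No pure member $h$-covers $y$.

We apply Lemma 1 in the coordinates $X\setminus\{i\}$, with side $[1,R]$ for $y_{i+1}$ and $[0,R]$ for the others. Condition (2) holds for $N=\{i+1\}$ because $|\mathcal D|\le R-1$. It holds for the other singletons by (10). For $|N|\ge2$ it holds because $2|N|+1+\kappa\le R|N|-1$. Again we obtain an $h$-free point satisfying (6) with $\delta=1$.

**Case 3: $i+1\in X$ and $|\mathcal D|=R$.** By (9) there are no pure members, so we may use either value of $h$. Set $y_i=\varepsilon$ and $y_l=0$ for $l\in Y$. We first choose $h$ and a value of $y_{i+1}$, bounded away from $0$, that avoids $\mathcal D$.

Describe each member of $\mathcal D$ so that $b_{i+1}>0$. At $\varepsilon=0$, it $h$-covers an open interval of values of $y_{i+1}$, of length $1/b_{i+1}$. Suppose that for some $h$ the closures of these $R$ intervals do not cover $[0,R]$. Then some $t\in(0,R]$ lies outside all the closures, and $y_{i+1}=t$ works for all small $\varepsilon$.

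Otherwise, for both values of $h$ the intervals are exactly $(0,1),\dots,(R-1,R)$. So $b_{i+1}=1$ for all members of $\mathcal D$, and each of $\beta^0$ and $\beta^1$ runs through $0,\dots,R-1$. By (4), the member with $\beta^0=j$ has $\beta^1=R-1-j$. Let $\tau_j$ be its coefficient $b_i$. At $y_i=\varepsilon$, this member covers the interval
$$(j-\tau_j\varepsilon,\ j+1-\tau_j\varepsilon)\ \text{ if }h=0,\qquad(R-1-j-\tau_j\varepsilon,\ R-j-\tau_j\varepsilon)\ \text{ if }h=1 .$$
The intervals appear in opposite orders on the two facets, so those for $j=0$ and $j=1$ cannot overlap on both:

- If $\tau_0\ge\tau_1$, take $h=0$ and $y_{i+1}=1-\tau_0\varepsilon$.
- If $\tau_0<\tau_1$, take $h=1$ and $y_{i+1}=R-1-\tau_1\varepsilon$.

For small $\varepsilon$, the chosen value lies in none of the $R$ intervals.

It remains to choose the coordinates in $X\setminus\{i,i+1\}$. For a non-empty subset $N$ of them, apply (7) to $N\cup\{i,i+1\}$ and subtract the members of $\mathcal D$. At most $2(|N|+2)-1+\kappa-R=2|N|$ of the remaining slabs are supported in $N$. Lemma 1 with sides $[0,R]$ completes $y$ to an $h$-free point satisfying (6), for some $\delta>0$ independent of $\varepsilon$.

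Each case contradicts Lemma 2. Hence $|\mathcal A'|\ge2m$, and $C_R(\mathcal F)\ge|\mathcal A|\ge2m+\kappa$. The last assertion of Theorem 2 follows from Proposition 1. ∎

## 6 Proof of Theorem 3

As in Section 5.2, we may assume $n=k$. Put
$$\rho:=\frac R{\gamma+1},\qquad\mu:=\Big\lfloor\frac R2\Big\rfloor,\qquad\pi:=(\gamma^{k-1},\dots,\gamma,1),\qquad S:=S(\pi,\ \mu\,\pi^\top\mathbf 1).$$
Since $R\ge2$ and $\gamma\ge2$, we have $\rho\le\mu\le\gamma\rho$. Thus $\alpha:=(\gamma\rho-\mu)/(\gamma-1)$ lies in $[0,\rho]$, and the interval $I:=[-\alpha,\rho-\alpha]$ contains $0$.

For $t\in I^{k-1}$ define
$$x(t):=\mu\mathbf 1+\sum_{l=1}^{k-1}t_l\,(e_l-\gamma e_{l+1}).$$
Then $\pi^\top x(t)=\mu\,\pi^\top\mathbf 1$, so $x(t)$ lies on the lower boundary of $S$. With $t_0=t_k=0$, we have $x_l(t)=\mu+t_l-\gamma t_{l-1}$. This lies between $\mu-\alpha-\gamma(\rho-\alpha)=0$ and $\mu+(\rho-\alpha)+\gamma\alpha=R$. Moreover, $x_l(t)<R$ whenever $t_l<\rho-\alpha$.

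Let $\mathcal A\subseteq\mathcal F_{k,M}$ dominate $S$. For a member with normal $b$, define $\tilde b\in\mathbb Z^{k-1}$ by $\tilde b_l:=b_l-\gamma b_{l+1}$, so that
$$b^\top x(t)=\mu\,b^\top\mathbf 1+\tilde b^\top t.$$
Choose an inclusion-maximal $Y\subseteq[k-1]$ such that at least $\rho|Y|$ members satisfy $\operatorname{supp}\tilde b\subseteq Y$. Let $X:=[k-1]\setminus Y$.

We claim that $X$ does not contain $\ell$ consecutive indices. Suppose that $i,\dots,i+\ell-1\in X$, and fix $t_l=0$ for $l\in Y$. By maximality, for each non-empty $N\subseteq X$, fewer than $\rho|N|$ members satisfy $\emptyset\ne X\cap\operatorname{supp}\tilde b\subseteq N$. The strict form of Lemma 1 gives values $t_l\in\operatorname{int}I$, for $l\in X$, such that $x(t)$ lies outside the closure of every member with $\operatorname{supp}\tilde b\not\subseteq Y$. For small $\varepsilon>0$, the point $x:=x(t)+\varepsilon e_i$ lies in $S\cap[0,R]^k$ and still avoids these members.

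Now consider a member with $\operatorname{supp}\tilde b\subseteq Y$. Then $\tilde b_i=\dots=\tilde b_{i+\ell-1}=0$, so $b_i=\gamma^\ell b_{i+\ell}$. Since $|b_i|\le M<\gamma^\ell$, this forces $b_i=0$. Hence $b^\top x=\mu\,b^\top\mathbf 1$ is an integer, and $x$ avoids this member too. This contradicts dominance and proves the claim.

So $Y$ meets each of $\lfloor(k-1)/\ell\rfloor$ disjoint blocks of $\ell$ consecutive indices, and
$$|\mathcal A|\ge\rho|Y|\ge\frac R{\gamma+1}\Big\lfloor\frac{k-1}\ell\Big\rfloor .\qquad∎$$

## 7 Proof of Proposition 4

The $kR$ sets $\{j<x_l<j+1\}$, for $l\in\operatorname{supp}\pi$ and $0\le j<R$, give the upper bound.

For the lower bound, set the variables outside $\operatorname{supp}\pi$ to zero, so that $n=k$. Consider a family of fewer than $kR$ split sets. Choose an inclusion-maximal $Y\subseteq[k]$ such that at least $R|Y|$ members have their normal supported in $Y$. Then $X:=[k]\setminus Y$ is non-empty.

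Restrict to the face of $[0,R]^k$ on which $x_l=0$ for all $l\in Y$. The members supported in $Y$ miss this face. By maximality, the other members define slabs in the coordinates $X$ that satisfy (2) strictly, with all side lengths equal to $R$. By Lemma 1, a non-empty relatively open subset of the face is uncovered. Since $\pi$ is non-zero on $X$, this subset contains a point with $\pi^\top x\notin\mathbb Z$. ∎
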